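# The detection threshold for outliers in dynamic factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outliers in a dynamic factor model are commonly sought along directions that cancel the common component. Baragona and Battaglia characterized these directions through the population covariance matrices, under conditions on the factor dynamics or on the idiosyncratic variances. We construct a score, computed from the contaminated sample, that performs to first order as well as the likelihood ratio statistic with known parameters. That statistic has a signal to noise ratio at least as large as any such projection, and it also responds to outliers inside the common component. The model is Gaussian, with arbitrary loadings and arbitrary idiosyncratic variances. For a fixed factor process with a spectral density, $N$ series, $T$ dates and at most $M$ outliers, it suffices that $(M+2)\log^{11}(NT)=o(T)$. The resulting threshold for the squared standardized size of an outlier is the root of $\rho-N\log(1+\rho/N)=2\log T$. A lower bound shows that knowledge of all parameters would not improve its constant.

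## 1. Introduction

A dynamic factor model describes many time series by a few common processes and an idiosyncratic noise. The common part often accounts for most of the variability, so an additive outlier may be invisible in every single series and still be incompatible with the model.

Baragona and Battaglia [3] proposed to inspect linear combinations of the series that contain no common component. Their Theorems 3.1–3.4 identify these combinations from the covariance matrices, without knowledge of the loadings. The theorems concern population moments and do not say how large an outlier must be in order to be found. Galeano and Peña [7] added robust loading estimates and projections on the factor space. We know of no detection threshold for either method.

Sampling theory for the eigenanalysis of lagged autocovariances was given by Lam and Yao [11]. Zhao and Chen [18] also use the lag zero covariance under heteroscedastic noise, assuming incoherent loadings. Cen, Yan and Cho [5] estimate the loading space in the presence of anomalies and heavy tails. The closest distribution theory for a projected statistic is that of Wang, Huang and Feng [16], who test for a nonzero mean. They need $N=o(T^2)$ with strong factors, and their test ignores the part of the signal in the loading space. All four papers impose lower bounds on factor strength, although they allow more general noise than we do.

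We keep the Gaussian noise of [3] and change the object to be estimated. The loading space need not be identifiable, but the interpolation statistic for an additive outlier always is. Our main result, Theorem 4.1, matches this statistic from contaminated data with no condition on the loadings or on the idiosyncratic variances. Factors may be weak, confined to a few series, or serially uncorrelated. The dimension may be fixed or as large as $\exp(T^c)$, $c<1/11$, and the number of outliers may be nearly proportional to $T$ when $N$ is polynomial in $T$.

Section 2 states the model and Section 3 compares projection with interpolation. The procedure and the main theorem are in Section 4, and the threshold is derived in Section 5. Section 6 discusses limitations. All proofs are collected in Appendix A.

## 2. The model and its outliers

We observe the $N$-dimensional vectors

$$y_t=y_t^0+\omega_t,\qquad y_t^0=\sum_{u=0}^{s-1}A_ux_{t-u}+\eta_t,\qquad t=1,\dots,T, \tag{2.1}$$

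where the $A_u$ are arbitrary $N\times K$ matrices. The following assumptions hold throughout.

1. $\{x_t\}$ is a $K$-dimensional stationary Gaussian process with mean zero.
2. The $\eta_t$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\{x_t\}$, and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)>0$.
3. The $\omega_t$ are non-random, and at most $M$ of them are nonzero.

The choice $s=1$ covers model (2.1) of [3], and white noise factors give the Gaussian case of their model (3.2). Here the outliers may differ from date to date.

Limits are taken as $T\to\infty$. Every ingredient may depend on $T$ unless it is declared fixed, so the results are uniform in the $A_u$ and in $\Sigma$. Matrix inequalities refer to the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3. Projection and interpolation

If $z'A_u=0$ for all $u$, then $z'y_t=z'\eta_t+z'\omega_t$. Theorems 3.1 and 3.2 of [3] identify such $z$ as the common null vectors of the lagged autocovariances. The first excludes white noise factors. The second requires $Ks<N$ and two loading matrices of full rank. Theorems 3.3 and 3.4 use lag zero and require $\Sigma=\sigma^2I$.

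Some restriction is unavoidable if $z$ is the target. Take $N=2$, $s=1$, one standardized white factor, $A_0=(c,1/c)'$ and $\Sigma=\operatorname{diag}(2-c^2,2-c^{-2})$. Every $c^2\in(1/2,2)$ gives the same distribution, but $z$ changes with $c$.

Consider instead

$$J_L=\operatorname{var}\big(y_0^0\mid y_h^0,\ 0<|h|\le L\big)^{-1},\qquad J=\lim_{L\to\infty}J_L .$$

Call a matrix $\Xi>0$ a *floor* if every finite stretch of $\{y_t^0\}$ has covariance matrix at least $I\otimes\Xi$. The matrix $\Sigma$ is always a floor.

**Theorem 3.1.** *Let $\Xi$ be any floor.*

*(a) $0<J_0\le J_1\le\dots\le J\le\Xi^{-1}$. If $z\ne0$ and $z'A_u=0$ for all $u$, then $(z'\omega)^2/z'\Sigma z\le\omega'J_0\omega$ for every $\omega$.*

*(b) $\operatorname{tr}(\Sigma J_L)\ge N-K(L+s)/(L+1)$, and hence $\operatorname{tr}(\Sigma J)\ge N-K$.*

*(c) If $\{x_t\}$ has a continuous positive definite spectral density, then $J-J_L\le\gamma_L\Xi^{-1}$, where $\gamma_L\to0$ depends only on $s$ and the law of $\{x_t\}$. For white noise one may take $\gamma_L=2K(s-1)/(L+1)$.*

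See Appendix A.1 for the proof. Projection discards up to $Ks$ dimensions, possibly all of them. By (b), interpolation loses at most $K$ in trace, whatever the value of $s$.

Let the *window* $Y_t$ stack $y_{t-L},\dots,y_{t+L}$, and let $Y_t^-$ be the same vector without $y_t$. Denote their covariance matrices by $\Gamma$ and $\Gamma_-$, and put

$$Q_t=Y_t'\Gamma^{-1}Y_t-(Y_t^-)'\Gamma_-^{-1}Y_t^--N,\qquad \delta_t^2=\omega_t'J_L\omega_t. \tag{3.1}$$

Terms involving $Y_t^-$ are zero if $L=0$. A date $t$ is *regular* if $L<t\le T-L$ and $\omega_u=0$ for $0<|u-t|\le L$. For $L=0$ every date is regular.

At a regular date, $Q_t+N$ is the squared standardized interpolation error. It is the likelihood ratio statistic for an additive outlier based on the window (compare [15]). Its law is chi-square with $N$ degrees of freedom and noncentrality $\delta_t^2$.

The relevant scale for its maximum over dates is defined as follows. Let $I_k(x)=\{x-k\log(1+x/k)\}/2$, let $\rho_k>0$ solve $I_k(\rho_k)=\log T$, and write $\rho=\rho_N$. The inequalities $I_k(x)\le\min\{x/2,x^2/(4k)\}$ and $e^{2u}\ge1+2u+2u^2$, for $u\ge0$, give

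$$\max\{2\log T,\ 2\sqrt{k\log T}\}\le\rho_k\le2\log T+2\sqrt{k\log T}. \tag{3.2}$$

In particular $\sqrt N=o(\rho)$.

## 4. Outlier identification procedure

The inputs are $L$, the bound $M$ and an integer $m$. Put

$$p=(2L+1)N,\qquad \ell=\log(NT),\qquad q=m\ell,$$

$$n=\Big\lfloor\frac{T}{12(2L+1)(M+2)}\Big\rfloor,\qquad \lambda=q(\sqrt{pn}+n).$$

1. Cut from the sample $4(M+2)$ disjoint blocks, each made of $3n$ consecutive non-overlapping windows. In each block, arrange the windows in order as the columns of three $p\times n$ matrices $H_1,H_2,H_3$. Carry out steps 2–5 for each block.

2. If $N\le q^4$, the block's score at date $t$ is $Q_t$ with $\Gamma$ and $\Gamma_-$ replaced by $H_1H_1'/n$ and its corresponding submatrix. In this case skip steps 3–5.

3. Let $nd_i$ be the smallest residual sum of squares obtained by regressing row $i$ of $H_1$ on at most $m$ other rows. Divide coordinate $i$ of every window by $\sqrt{d_i}$.

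4. Let $H$ be the rescaled $H_2$, and let $\nu$ be the smallest eigenvalue of $H'H$. For $v\in\mathbb R^p$ and $S\subset\{1,\dots,p\}$ define
$$g_S(v)=\min\big\{\|v-Ha\|^2+(\lambda-\nu)\|a\|^2:\ a\in\mathbb R^n,\ (Ha)_i=v_i\text{ for }i\in S\big\},$$
and set $g(v)=\max_{|S|\le m}g_S(v)$. Let $g^-$ be the function $g_\emptyset$ computed without the $N$ central rows, with the same $\lambda$ and its own $\nu$.

5. Put $\varphi(v)=g(v)-g^-(v^-)$. The block's score at date $t$ is $\varphi(Y_t)$ minus the average of $\varphi$ over the columns of $H_3$.

6. Let $\hat Q_t$ be the median of the block scores.

The term $-\nu\|a\|^2$ removes the noise carried by $Ha$, and makes the ridge coefficient negative when $p$ is very large. This correction follows the noise-reduction idea of Yata and Aoshima [17]. Negative weights are used for two-sample tests in [1, 19], and negative ridge penalties in [10]. Step 3 is a form of nodewise regression [12]. It may badly overestimate a few idiosyncratic variances, and the maximum over $S$ repairs those coordinates without identifying them. Taking a median over blocks goes back to [13], and blocks are used against anomalies in [5].

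A window depends on $x_{t-L-s+1},\dots,x_{t+L}$, which have $r=K(2L+s)$ coordinates. Let $f_t$ be this vector linearly standardized on its support, so that $f_t$ is standard Gaussian of dimension at most $r$. We require

$$\frac rm\to0,\qquad n\ge q^{11},\qquad \Big(1+\frac r{\log T}\Big)\,\mathbb E\Big\|\frac1n\sum_{j=1}^nf_{j(2L+1)}f_{j(2L+1)}'-I\Big\|\to0. \tag{4.1}$$

Neither the loadings nor $\Sigma$ enter (4.1). Suppose that $K$, $s$ and the law of $\{x_t\}$ are fixed, and that $\{x_t\}$ has a spectral density, as it does in [3]. Its autocovariances then tend to zero. By the Gaussian fourth moment formula, the expectation in (4.1) tends to zero as $n\to\infty$ for each fixed $L$. Consequently, if

$$(M+2)\log^{11}(NT)=o(T), \tag{4.2}$$

then (4.1) holds with $m\to\infty$ slowly and with $L$ fixed or diverging slowly enough. For white noise factors the expectation is at most $r\sqrt{2/n}$. The third condition then follows from the first two, and $K$ and $s$ may grow like small powers of $T$.

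**Theorem 4.1.** *Assume (4.1). There is a non-random sequence $\epsilon_T\to0$ such that, with probability tending to one, all regular dates satisfy*

$$|\hat Q_t-Q_t|\le\epsilon_T\rho\quad\text{if }\omega_t=0,\qquad \hat Q_t\ge Q_t-\epsilon_T(\rho+\delta_t^2)\quad\text{if }\omega_t\neq0. \tag{4.3}$$

The proof occupies Appendix A.2. The searches over subsets can be avoided in two standard situations, leaving only linear algebra and convex quadratic programs of polynomial size.

**Theorem 4.2.** *Theorem 4.1 remains true under either of the following modifications.*

*(a) Suppose $\Sigma=\sigma^2I$ with $\sigma$ unknown. Let every $d_i$ be the smallest eigenvalue of the leading $(m+1)\times(m+1)$ submatrix of $H_1H_1'/n$, and take $g=g_\emptyset$.*

*(b) Suppose $\max_i\operatorname{var}(y_{it})/\sigma_i^2$ is bounded. With $h_i$ the rows of $H_1$, let $nd_i$ be the minimum of $\|h_i-\sum_{j\ne i}\beta_jh_j\|^2$ subject to $\sum_{j\neq i}|\beta_j|\,\|h_j\|\le m\|h_i\|$. Take $g(v)=g_\emptyset(v)+q\|v\|_\infty^2$.*

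This is proved in Appendix A.3.

## 5. The detection threshold

Fix $0<\varepsilon\le1/2$ and $\varepsilon'>\varepsilon$. We *flag* date $t$ when $\hat Q_t>(1+\varepsilon)\rho$.

**Theorem 5.1.** *Assume (4.1). With probability tending to one:*

*(a) no regular date with $\omega_t=0$ is flagged;*

*(b) every regular date with $\delta_t^2\ge7\rho$ is flagged;*

*(c) within any prescribed set of $T^{o(1)}$ dates, every regular date with $\delta_t^2\ge(1+\varepsilon')\rho$ is flagged.*

The proof is given in Appendix A.4. Take $L=0$ and suppose that every outlier has $\omega_t'J_0\omega_t\ge7\rho$. Then, with probability tending to one, the flagged dates are exactly the outlier dates, including patches and the ends of the sample. If $M\le T^{o(1)}$, the constant 7 may be replaced by $1+\varepsilon'$. By Theorem 3.1(a), the size condition holds whenever some projection of [3] reaches the same signal to noise ratio.

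For the converse, let $P_0$ be the law without outliers and $P_{t,\omega}$ the law with the single outlier $\omega$ at date $t$.

**Theorem 5.2.** *Let $\mathcal V$ be a subspace of dimension $k\ge1$ on which $\omega'\Xi^{-1}\omega\le\kappa\,\omega'J\omega$, where $\Xi$ is a floor and $\kappa=T^{o(1)}$. Let $\mathcal T$ contain at least $T/2$ dates, and let $\delta^2\le(1-\varepsilon)\rho_k$. Every test, even one that uses all the parameters of $\{y_t^0\}$, satisfies*

$$P_0(\text{reject})+\sup_{t\in\mathcal T,\ \omega\in\mathcal V,\ \omega'J\omega=\delta^2}P_{t,\omega}(\text{accept})\ge1-o(1).$$

Appendix A.5 contains the proof. The two bounds meet as follows.

**Theorem 5.3.** *Fix $K$, $s$ and a factor process with continuous positive definite spectral density. Assume $N>K$ and (4.2), and choose $m$ and $L\to\infty$ so that (4.1) holds. Fix $\kappa\ge K+1$. Let $\mathcal C$ be the set of $\omega$ such that $\omega'\Xi^{-1}\omega\le\kappa\,\omega'J\omega$ for some floor $\Xi$.*

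*(a) An outlier $\omega\in\mathcal C$ at a regular date is flagged with probability tending to one if $\omega'J\omega\ge(1+\varepsilon')\rho$.*

*(b) No test has both error probabilities tending to zero uniformly over single outliers $\omega\in\mathcal C$, at dates $L<t\le T-L$, with $\omega'J\omega=(1-\varepsilon)\rho$.*

*(c) If $s=1$, then $\mathcal C=\mathbb R^N$ once $\kappa$ exceeds a constant determined by the factor process.*

The proof is in Appendix A.6. For $s=1$ and such factors, $\omega'J\omega=\rho$ is therefore the exact minimax threshold for every sequence of loadings and idiosyncratic variances. If also $N=o(\log T)$, Theorem 5.2 with $k=1$ shows that the threshold $2\log T$ is exact in each direction separately.

## 6. Conclusions

Outliers in a Gaussian dynamic factor model can be detected at the known-parameter threshold, even when the loading space is not identifiable or has no orthogonal complement.

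The results have several limits. For $s>1$ and $\omega\notin\mathcal C$, our guarantee involves $J_L$ and is not shown to be optimal. For $L>0$, dates within distance $L$ of an outlier may also be flagged. Outside the cases of Theorem 4.2, the procedure examines about $p^m$ subsets. Finally, the theory is asymptotic: the exponent 11 has not been optimized, and no claim is made about small samples.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

*Proof.* A diagonal block of an inverse covariance matrix is the inverse of the conditional covariance given all other coordinates. Conditioning on more variables reduces a conditional covariance. These facts give the matrix inequalities in (a). The last claim of (a) is the Cauchy–Schwarz inequality, since $z'\Sigma z=z'J_0^{-1}z$.

For (b), standardize $L+1$ consecutive observations by $\Sigma^{-1/2}$. Their covariance is the identity plus a positive semidefinite matrix of rank at most $K(L+s)$. Its inverse has trace at least $N(L+1)-K(L+s)$, and each diagonal block of the inverse is at most $\Sigma^{1/2}J_L\Sigma^{1/2}$.

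For (c), suppose first that the autocovariances of $\{x_t\}$ vanish beyond lag $h$. Among the factors entering observations after date $t$, only $x_{t+2-s},\dots,x_{t+h}$ can be correlated with observations up to $t$. The covariance between past and future thus has rank at most $d=K(h+s-1)$.

Let $\Pi_0$ be the inverse covariance of $y_0^0,\dots,y_L^0$. Let $\Pi$ be the inverse of their conditional covariance given $j\ge L$ further observations on each side. Then $0\le\Pi-\Pi_0\le I\otimes\Xi^{-1}$, and $\Pi-\Pi_0$ has rank at most $2d$. The diagonal blocks of $\Pi$ are at least $J_j$, and those of $\Pi_0$ are at most $J_L$. Hence

$$(L+1)\operatorname{tr}\{\Xi(J_j-J_L)\}\le2d .$$

Letting $j\to\infty$ gives $J-J_L\le2d(L+1)^{-1}\Xi^{-1}$.

In general, fix $\theta\in(0,1)$. A Fejér mean of some order $h$ lies between $1-\theta$ and $1+\theta$ times the spectral density. Substituting it changes every covariance matrix of $\{y_t^0\}$ by at most these factors, and $(1-\theta)\Xi$ is a floor of the new model. Therefore

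$$J-J_L\le\{2d/(L+1)+2\theta\}(1-\theta)^{-1}\Xi^{-1}.$$

Let $L\to\infty$ and then $\theta\to0$. □

### A.2. Proof of Theorem 4.1

*Proof.* Throughout, $T$ is large and $C$ denotes constants. All $O$ and $o$ bounds are non-random and uniform in dates, blocks and subsets. By (4.1), $m\to\infty$ and $2L+1\le r\le m\le q$, so $p\le mN$. The procedure is almost surely well defined because the data have a density.

For a standard Gaussian vector $\xi$ and a symmetric matrix $W$, the Hanson–Wright inequality [14] states that

$$|\xi'W\xi-\operatorname{tr}W|\le C(\|W\|_F\sqrt x+\|W\|x) \tag{A.1}$$

with probability at least $1-2e^{-x}$. Apply it on a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. For a standard Gaussian $p\times n$ matrix $E$ this gives, with probability at least $1-2e^{-n}$,

$$\|E'WE-(\operatorname{tr}W)I\|\le C(\|W\|_F\sqrt n+\|W\|n). \tag{A.2}$$

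*Reduction to one block.* Call an outlier-free block good if its score satisfies (4.3) at all regular dates whose windows do not meet it. We shall show that each outlier-free block is good with probability $1-o(1)$. By Markov's inequality, fewer than $M+2$ of them fail, with probability tending to one. At most $M$ blocks contain outliers, and a window meets at most two blocks. At each regular date, more than half of the scores then satisfy (4.3), and so does their median.

Fix an outlier-free block. Write the uncontaminated part of a window as $\Lambda f+D^{1/2}e$, where $D=I\otimes\Sigma$ and $e$ is standard Gaussian. Correspondingly $H_j=\Lambda X_j+D^{1/2}E_j$. We consider windows outside the block and the columns of $H_3$. For each of them, $e$ is independent of $E_1$, $E_2$ and the whole factor process.

Bounds on the block will hold with probability $1-o(1)$. Bounds on a single window will fail with probability $O(T^{-2})$, and therefore hold for all these windows together.

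By Markov's inequality and (4.1), we may assume $\|X_jX_j'/n-I\|\le\alpha$ for $j=1,2$, where $\alpha$ is non-random and $\alpha(1+r/\log T)\to0$. At a regular date, let $\Omega$ be the window with $\omega_t$ in the centre and zeros elsewhere. Then $\Omega'\Gamma^{-1}\Omega=\delta_t^2$.

*The case $N\le q^4$.* The singular values of a standard Gaussian $a\times b$ matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ [6, Theorem II.13]. Hence $E_1E_1'/n-I$ and $X_1E_1'/n$ have norms at most $C\sqrt{qN/n}$. With $\hat\Gamma=H_1H_1'/n$, it follows that

$$\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}=I+\Delta_1+\Delta_2,\qquad\|\Delta_1\|\le\alpha,\quad\|\Delta_2\|\le C\sqrt{qN/n},$$

where $\Delta_1$ is supported on the column space of $\Gamma^{-1/2}\Lambda$. This space is non-random and has dimension at most $r$. Inverting and using (A.1),

$$|Y_t'(\hat\Gamma^{-1}-\Gamma^{-1})Y_t|\le C\alpha(r+\log T+\delta_t^2)+C\sqrt{qN/n}\,(qN+\delta_t^2).$$

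Since $(qN)^{3/2}n^{-1/2}\le\sqrt N$, this is $o(\rho+\delta_t^2)$. The same argument applies to $Y_t^-$, which settles this case. From now on $N>q^4$, so that $q^2<\sqrt N$.

*The scales.* For $j=1,2$, all entries of $X_jE_j'/n$ and $E_jE_j'/n-I$ are at most $C\sqrt{\ell/n}$ in modulus, with probability tending to one. Then, for all vectors $c$ and $b$,

$$\big|n^{-1}\|X_j'c+E_j'b\|^2-\|c\|^2-\|b\|^2\big|\le\alpha\|c\|^2+C\sqrt{\ell/n}\,(\|c\|_1+\|b\|_1)^2. \tag{A.3}$$

The right side is $o(\|c\|^2+\|b\|^2)$ if $b$ has at most $m+1$ nonzero entries. Taking $c=\Lambda'\beta$ and $b=D^{1/2}\beta$, and writing $Y_{(i)}$ for coordinate $i$ of a window, we obtain

$$d_i=(1+o(1))\min_{|S|\le m,\ i\notin S}\operatorname{var}(Y_{(i)}\mid Y_{(S)})\ge(1-o(1))D_{ii}.$$

For the reverse bound we use a maximal volume argument, as in [8]. Let $\tilde\Gamma=D^{-1/2}\Gamma D^{-1/2}$. Let $S^*$ maximize the principal minor $\det\tilde\Gamma_S$ over $|S|=m$. For $i\notin S^*$ put $S'=S^*\cup\{i\}$.

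The $j$th diagonal entry of $(\tilde\Gamma_{S'})^{-1}$ is $\det\tilde\Gamma_{S'\setminus j}/\det\tilde\Gamma_{S'}$. It is largest at $j=i$, where it equals $D_{ii}/\operatorname{var}(Y_{(i)}\mid Y_{(S^*)})$. The trace is at least $m+1-r$, so this entry is at least $1-r/(m+1)$. Thus $\tau_i=D_{ii}/d_i$ satisfies

$$\tau_i\le1+o(1)\ \text{ for all }i,\qquad\tau_i=1+o(1)\ \text{ for }i\notin S^*. \tag{A.4}$$

*Decomposition of $g_S$.* We now work in rescaled coordinates, which leave $Q_t$ and $\delta_t$ unchanged. An uncontaminated window is $v=Gf+\Theta e$, where $\Theta=\operatorname{diag}(\sqrt{\tau_i})$. Also $H=GX+\Theta E$, with $X=X_2$ and $E=E_2$. The matrix $E$ is independent of $(G,\Theta,X)$.

Let $X_S$ be $X$ stacked on the rows of $E$ indexed by $S$. By (A.3),

$$(n/2)I\le X_SX_S'\le2nI\qquad(|S|\le m). \tag{A.5}$$

Let $P$ project orthogonally on the column space of $G$, and put

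$$Z=I-P,\qquad U=Z\Theta E=ZH,\qquad V=P\Theta E,\qquad w=\sqrt{pn}+n.$$

With $\nu_0=\operatorname{tr}(\Theta Z\Theta)$, inequality (A.2) gives

$$\|U'U-\nu_0I\|\le Cw,\qquad\|U\|^2\le C(p+n),\qquad\|V\|^2\le Cn.$$

We have $H'H\ge U'U$, while $\|Ha\|^2=\|Ua\|^2+\|Va\|^2$ for $a$ in the nonzero space $\ker X$. Hence $|\nu-\nu_0|\le Cw$. Since $\lambda=qw$, the matrix $R=U'U+(\lambda-\nu)I$ satisfies $(\lambda/2)I\le R\le2\lambda I$.

For any $v\in\mathbb R^p$ put $a_v=R^{-1}U'v$, and let $F=UR^{-1}U'$. Completing the square gives

$$g_S(v)=v'(Z-F)v+\Psi_S(v), \tag{A.6}$$

$$\Psi_S(v)=\min_{a:\,(Ha)_S=v_S}\big\{(a-a_v)'R(a-a_v)+\|P(v-Ha)\|^2\big\}.$$

The function $\Psi_S$ is a nonnegative quadratic form, being a partial minimum of such a form under linear constraints.

*Uncontaminated windows.* Let $v=Gf+\Theta e$. Given the factors, $E_1$ and $E_2$, the vector $a_v=R^{-1}U'\Theta e$ is centred Gaussian. Its covariance is at most $C(p+n)\lambda^{-2}I\le(C/n)I$. By (A.1) and (A.5), we may therefore assume

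$$\|f\|^2+\|P\Theta e\|^2+\|Va_v\|^2\le Cq,\qquad\|e\|_\infty^2+\|Xa_v\|_\infty^2+\|Ea_v\|_\infty^2\le C\ell .$$

For $|S|\le m$, let $b$ be the shortest solution of $X_Sb=(f',e_S')'-X_Sa_v$. Then $\|b\|^2\le Cq/n$. The vector $a=a_v+b$ satisfies $Xa=f$ and $(Ea)_S=e_S$. It is thus feasible, and $P(v-Ha)=P\Theta e-Va$. Consequently

$$0\le\Psi_S(v)\le Cq\lambda/n=Cq^2(\sqrt{p/n}+1)\le C\sqrt N. \tag{A.7}$$

Moreover $\|F\|_F\le C\sqrt{\min(p,n)}\,(p+n)/\lambda\le C\sqrt p/q$. Since $v'Fv=e'\Theta F\Theta e$, inequality (A.1) gives $|v'Fv-\operatorname{tr}(\Theta F\Theta)|\le C\ell\sqrt p/q\le C\sqrt N$. Hence, for all $|S|\le m$,

$$g_S(v)=\|\Theta e\|^2-\operatorname{tr}(\Theta F\Theta)+O(\sqrt N). \tag{A.8}$$

The same proof applies to $g^-$. Let $\mathcal I$ be the set of central coordinates. Subtraction gives $\varphi(v)=\sum_{\mathcal I}\tau_i(e_i^2-1)+c_0+O(\sqrt N)$, where $c_0$ is the same for all windows.

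In the sum $\sum_{\mathcal I}(\tau_i-1)(e_i^2-1)$, the coordinates in $S^*$ contribute $O(q)$. By (A.1) and (A.4), the others contribute $o(\sqrt{N\log T}+\log T)$. Thus

$$\varphi(v)=\sum_{i\in\mathcal I}(e_i^2-1)+c_0+o(\rho).$$

The average of the first sum over the columns of $H_3$ has mean zero and variance $2N/n$. The block's score at $v$ is therefore $\sum_{\mathcal I}(e_i^2-1)+o(\rho)$.

To compare this with $Q_t$, use the identity, valid for every vector $v$,

$$v'\Gamma^{-1}v=\min_c\big\{\|c\|^2+\|\Theta^{-1}(v-Gc)\|^2\big\}. \tag{A.9}$$

For $v=Gf+\Theta e$ the minimum lies between $\|e\|^2-\|P_0e\|^2$ and $\|e\|^2+\|f\|^2$, where $P_0$ projects on the columns of $D^{-1/2}\Lambda$. It thus equals $\|e\|^2+O(q)$, and likewise for $v^-$. The value $Q_t^0$ of $Q_t$ at the uncontaminated window is then $\sum_{\mathcal I}(e_i^2-1)+O(q)$. This proves the first part of (4.3).

*Windows with an outlier.* The window is now $v+\Omega$, and $v^-$ is unchanged. The rescaled $\Omega$ is independent of $E$, so we may assume $\|U'\Omega\|^2\le Cn\|Z\Omega\|^2$. This implies

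$$\|a_\Omega\|^2\le Cn\lambda^{-2}\|Z\Omega\|^2,\qquad\Omega'F\Omega\le C\|Z\Omega\|^2/q,\qquad\|F\Omega\|\le C\|Z\Omega\|.$$

The cross term $2\Omega'(Z-F)v=2\Omega'(Z-F)\Theta e$ is conditionally Gaussian. We may bound its modulus by $C\sqrt\ell\,\|Z\Omega\|\le\|Z\Omega\|^2/m+Cq$.

With $\theta=(\log T)^{-1/4}$, nonnegativity of the quadratic form gives $\Psi_S(v+\Omega)\ge(1-\theta)\Psi_S(\Omega)-\Psi_S(v)/\theta$. Also $\sqrt N/\theta=o(\rho)$. Put $\mathcal E_S=\|Z\Omega\|^2+\Psi_S(\Omega)$. From (A.6)–(A.8),

$$g_S(v+\Omega)\ge g(v)+(1-o(1))\mathcal E_S-o(\rho). \tag{A.10}$$

Let $a$ attain $\Psi_S(\Omega)$. Since $n/\lambda\le1/q$,

$$n\|a\|^2\le2n\|a-a_\Omega\|^2+2n\|a_\Omega\|^2\le C\mathcal E_S/q. \tag{A.11}$$

In particular $\|Va\|^2=o(\mathcal E_S)$, and so

$$\|\Omega-GXa\|^2=\|Z\Omega\|^2+\|P(\Omega-Ha)+Va\|^2\le(1+o(1))\mathcal E_S. \tag{A.12}$$

Take $S=S^*$, and apply (A.9) to $\Omega$ with $c=Xa$. On $S^*$ the constraint makes $\Theta^{-1}(\Omega-GXa)$ equal to $Ea$, however small the $\tau_i$ are. Off $S^*$ we use (A.4). Together with (A.5), (A.11) and (A.12), this gives

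$$\delta_t^2\le\|X_{S^*}a\|^2+(1+o(1))\|\Omega-GXa\|^2\le(1+o(1))\mathcal E_{S^*}.$$

By (A.10) and $g\ge g_{S^*}$, the block's score is at least $Q_t^0+(1-o(1))\delta_t^2-o(\rho)$.

Finally, $Q_t-Q_t^0-\delta_t^2$ has law $\mathcal N(0,4\delta_t^2)$. We may bound its modulus by $C\delta_t\sqrt\ell\le\delta_t^2/m+Cq$. The second part of (4.3) follows. □

### A.3. Proof of Theorem 4.2

*Proof.* Only the case $N>q^4$ changes.

(a) A principal submatrix of $\Gamma$ of order $m+1>r$ has smallest eigenvalue $\sigma^2$. By (A.3), $d_i=(1+o(1))\sigma^2$. Thus (A.4) holds with $S^*=\emptyset$, and the rest of Appendix A.2 applies.

(b) Before rescaling, $\Gamma_{ii}\le CD_{ii}$. By (A.3), $\|h_i\|^2/n=(1+o(1))\Gamma_{ii}$. Extend a feasible $\beta$ by $\beta_i=-1$. Then $b=D^{1/2}\beta$ satisfies $\|b\|_1\le Cm\sqrt{D_{ii}}\le Cm\|b\|$. The relative error in (A.3) is therefore still $o(1)$, and $d_i\ge(1-o(1))D_{ii}$.

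For $i\notin S^*$, the population regression coefficients on $S^*$ satisfy $\sum\beta_j^2D_{jj}\le\Gamma_{ii}$. Hence $\sum|\beta_j|\sqrt{\Gamma_{jj}}\le C\sqrt{m\Gamma_{ii}}$, so they are feasible. This proves (A.4). Taking $\beta=0$ also gives $\tau_i\ge1/C$ for all $i$.

For a rescaled uncontaminated window we may assume $q\|v\|_\infty^2\le Cq\ell\le C\sqrt N$. The first part of (4.3) is thus unaffected. With an outlier, $q\|v+\Omega\|_\infty^2\ge q\|\Omega\|_\infty^2/2-C\sqrt N$.

Use (A.10)–(A.12) with $S=\emptyset$, and take $c=Xa$ in (A.9). The rows of $G$ have bounded norms, so the coordinates in $S^*$ contribute at most $Cm(\|\Omega\|_\infty^2+n\|a\|^2)$. Since $m/q\to0$,

$$\delta_t^2\le(1+o(1))\mathcal E_\emptyset+o(1)\,q\|\Omega\|_\infty^2 .$$

The argument now ends as in Appendix A.2. □

### A.4. Proof of Theorem 5.1

*Proof.* At a regular date without an outlier, Chernoff's bound gives $P(Q_t>x)\le e^{-I_N(x)}$. By convexity of $I_N$, this is at most $T^{-1-\varepsilon/2}$ at $x=(1+\varepsilon/2)\rho$. A union bound and Theorem 4.1 prove (a).

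The noncentral chi-square law satisfies $P\{Q_t\le\delta_t^2-2\sqrt{(N+2\delta_t^2)x}\}\le e^{-x}$ [4, Lemma 8.1]. Take $x=\theta\log T$. By (3.2), with probability at least $1-T^{-\theta}$,

$$Q_t\ge\delta_t^2-\sqrt{\theta(\rho^2+4\rho\delta_t^2)}.$$

For (b), take $\theta=1$. We have $M/T\to0$, and $c-\sqrt{1+4c}\ge0.23c$ for $c\ge7$. As $0.23\cdot7>3/2$, Theorem 4.1 gives the claim.

For (c), let $\theta\to0$ so slowly that $T^{-\theta}$ times the number of prescribed dates tends to zero. Then $\hat Q_t\ge(1-o(1))\delta_t^2$ at all the dates concerned. □

### A.5. Proof of Theorem 5.2

*Proof.* We use the truncated second moment method (see [9]). Let $\Pi$ be the inverse covariance of the whole sample $y$. Then $\Pi\le I\otimes\Xi^{-1}$, and its diagonal blocks satisfy $\Pi_{tt}\le J\le\Xi^{-1}$.

Give the test further independent observations $\zeta_t\sim\mathcal N((J-\Pi_{tt})^{1/2}\omega_t,I)$, which it is free to ignore. Put $u_t=(\Pi y)_t+(J-\Pi_{tt})^{1/2}\zeta_t$. The likelihood ratio for an outlier $\omega$ at date $t$ is $\exp(\omega'u_t-\omega'J\omega/2)$. Under the null hypothesis each $u_t$ has covariance $J$, and their joint covariance is at most $2I\otimes\Xi^{-1}$.

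Let the columns of $B$ span $\mathcal V$, with $B'JB=I_k$. The vectors $z_t=B'u_t$ are standard Gaussian, with joint covariance $W=(W_{tu})\le2\kappa I$. Draw $t$ uniformly from $\mathcal T$, and put $\omega=\delta B\vartheta$ with $\vartheta$ uniform on the unit sphere. The mixture likelihood ratio is

$$\mathcal L=|\mathcal T|^{-1}\sum_{t\in\mathcal T}h(z_t),\qquad h(z)=\mathbb E_\vartheta\exp(\delta\vartheta'z-\delta^2/2).$$

The function $h$ has mean one, and it is a nondecreasing function of $\|z\|$.

Put $b=k+(1-\varepsilon/2)\rho_k$ and $\tilde h(z)=h(z)\mathbf 1\{\|z\|^2\le b\}$. Chebyshev's inequality and (3.2) give $\mathbb E\tilde h(z_t)=P\{\chi^2_k(\delta^2)\le b\}\to1$. Monotonicity gives $\tilde h\le1/P(\chi_k^2\ge b)$.

By Stirling's formula, the $\chi_k^2$ density at $k+x$ is at least $C^{-1}\sqrt k\,(k+x)^{-1}e^{-I_k(x)}$. Integrate over $(1-\varepsilon/2)\rho_k\le x\le(1-\varepsilon/4)\rho_k$. Convexity of $I_k$ and the inequality $\rho_k\sqrt k/(k+\rho_k)\ge1/2$ then give

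$$\tilde h\le C\varepsilon^{-1}T^{1-\varepsilon/4}.$$

To handle dependence, expand $\tilde h$ in Hermite polynomials, as in [2]. This yields vectors $c_j$ with

$$\operatorname{cov}\{\tilde h(z_t),\tilde h(z_u)\}=\sum_{j\ge1}c_j'W_{tu}^{\otimes j}c_j,\qquad\sum_{j\ge1}\|c_j\|^2=\operatorname{var}\tilde h(z_t).$$

Since $W_{tt}=I$, the block matrix $2\kappa I-(W_{tu}^{\otimes j})_{t,u}$ is a principal submatrix of $(2\kappa I-W)\otimes W^{\otimes(j-1)}$. It is therefore positive semidefinite. It follows that

$$\operatorname{var}\Big\{|\mathcal T|^{-1}\sum_{t\in\mathcal T}\tilde h(z_t)\Big\}\le\frac{2\kappa\sup\tilde h}{|\mathcal T|}\le C\kappa\varepsilon^{-1}T^{-\varepsilon/4}\to0.$$

Thus $\mathcal L$ is bounded below by a variable that tends to one in probability. As $\mathbb E\mathcal L=1$, we get $\mathbb E|\mathcal L-1|=2\mathbb E(1-\mathcal L)_+\to0$. The total variation distance between the mixture and the null law tends to zero, which proves the theorem. □

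### A.6. Proof of Theorem 5.3

*Proof.* (a) Theorem 3.1(c) gives $\omega'J_L\omega\ge(1-\kappa\gamma_L)\omega'J\omega$ on $\mathcal C$. Apply Theorem 5.1(c) with a constant strictly between $\varepsilon$ and $\varepsilon'$.

(b) By Theorem 3.1, the eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$ lie in $[0,1]$ and sum to at least $N-K$. At most $K$ of them are below $1/(K+1)$. Hence $\omega'\Sigma^{-1}\omega\le(K+1)\omega'J\omega$ on a subspace $\mathcal V\subset\mathcal C$ of dimension $k=N-K$.

The identity $I_k(kx/N)=(k/N)I_N(x)$ gives $\rho_k\ge(k/N)\rho$. Use this when $N\ge\sqrt{\log T}$, and use (3.2) otherwise. In both cases $\rho_k\ge(1-o(1))\rho$. Theorem 5.2 now applies with $\varepsilon/2$ in place of $\varepsilon$.

(c) For some fixed $c\in(0,1]$, the factor spectral density is at least $c\operatorname{var}(x_t)/(2\pi)$. When $s=1$, the matrix $\Xi=c\operatorname{var}(y_t)$ is then a floor, and $\Xi^{-1}=J_0/c\le J/c$. □
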